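# Which Metric Learning Objectives Have No Spurious Local Maxima?

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised metric learning looks for a subspace in which cannot-links are spread out and must-links are compact. When spread is measured by a trace or a determinant, every local maximizer of the resulting ratio is global. Robust variants, such as the $\ell_{2,q}$-norm ratio, come only with stationarity guarantees. We ask which measures of spread keep the global guarantee. Among analytic, increasing, rotation-invariant measures, and for subspaces of dimension and codimension at least two, exactly three families do: the trace difference, the regularized trace ratio and the regularized Fisher determinant ratio. We also classify the remaining dimensions. For Gaussian links and subspaces of dimension at least two, it follows that exactly one nonquadratic loss can avoid spurious maxima, namely the Gaussian kernel. For every rational $0<q<2$, the $\ell_{2,q}$ ratio can have exponentially many spurious maxima and is NP-hard to maximize, even on outlier-free Gaussian data with nearly identity covariances.

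## 1 Introduction

A common way to learn a Mahalanobis distance from pairwise constraints is to maximize the spread of the projected cannot-links relative to that of the projected must-links (Xiang et al., 2008). With squared distances this is the trace ratio problem, which is nonconvex but has no spurious local maxima. Since squared distances are sensitive to outliers, Anonymous (n.d.) replaces them by $q$-th powers, $0<q<2$, for both vectors and 2D data, and studies monotone algorithms that seek stationary points.

Is the retreat from global optimality to stationarity necessary, and would another robust loss avoid it? We answer both questions by classifying the criteria that have no spurious maxima. The obstruction is already present with infinitely many clean Gaussian samples.

Section 2 gives background. Section 3 proves the classification, and Section 4 applies it to robust losses. Section 5 treats the complexity of the $\ell_{2,q}$ ratio, and Section 6 gives an example that can be checked by hand. Our contributions are:

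- We determine all analytic, increasing, rotation-invariant scatter measures whose criterion never has a spurious maximum (Theorem 3.5).
- We show that the quadratic loss and the Gaussian kernel are the only losses that yield such a criterion, for vectors and for 2D data (Theorem 4.2).
- We embed all cuts of a graph as local maxima of a Gaussian $\ell_{2,q}$ ratio. This gives exponentially many spurious maxima and hardness, also for polynomial-size samples (Theorem 5.1 and Corollary 5.4).

## 2 Related Work

### 2.1 Metric Learning from Pairwise Constraints

Let $\mathcal S$ and $\mathcal D$ be the sets of difference vectors in $\mathbb R^p$ of must-linked and cannot-linked pairs. The $\ell_{2,q}$ objective is

$$\max_{W^TW=I_r}\ \hat F=\frac{|\mathcal D|^{-1}\sum_{b\in\mathcal D}\|W^Tb\|^q}{|\mathcal S|^{-1}\sum_{a\in\mathcal S}\|W^Ta\|^q}.\tag{1}$$

The case $q=1$ appears in Liu et al. (2019) and Nie et al. (2019). The objective depends only on the column space $E$ of $W$, a point of the Grassmannian $\mathrm{Gr}(r,p)$. We write $P_E=WW^T$, measure distance by $\|P_E-P_{E'}\|_F$, and denote the standard basis by $e_0,\dots,e_{p-1}$.

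In the *Gaussian model*, $a\sim N(0,A)$ and $b\sim N(0,B)$, as in Koestinger et al. (2012). The population objective is $F(E)=\mathbb E\|W^Tb\|^q/\,\mathbb E\|W^Ta\|^q$.

### 2.2 Connection with Discriminant Analysis

A local maximizer is *spurious* if it is not global. Shen et al. (2010) proved that the trace ratio has none; see also Zhang et al. (2014). The same holds for the trace difference, known as the maximum margin criterion (Li et al., 2006), and for Fisher's determinant ratio. Eftekhari & Hauser (2019) proved it for every nonnegative combination of elementary symmetric polynomials of a *single* compressed matrix $W^TBW$. These results give sufficient conditions, and we know of no earlier converse. With two matrices, we will see that the whole symmetric-polynomial family survives only in dimension or codimension one.

Robust subspace problems are known to be hard on designed point sets (McCoy & Tropp, 2011; Clarkson & Woodruff, 2015), and general quadratic optimization on the Grassmannian is NP-hard (Lai et al., 2024). In our hardness result the only freedom is the choice of two covariance matrices.

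### 2.3 A Topological Framework

A *trap* of a continuous function $f$ on $\mathrm{Gr}(r,p)$ is a nonempty open set $U$ with

$$\max_{\partial U}f<\max_{\overline U}f<\max f.\tag{2}$$

A trap contains a spurious maximizer, and it persists under small uniform perturbations of $f$.

The absence of traps for all linear functions on an embedded manifold is closely related to the two-piece property of tight embeddings (Kuiper, 1970; Banchoff, 1971). Lemma 3.2 adapts a standard argument from that theory. The rigidity theorem of Little & Pohl (1971) suggested that a classification should exist, but our proofs do not use it.

## 3 Metric Learning without Spurious Maxima

### 3.1 Problem Formulation

**Definition 3.1.** *A scatter measure is a real-analytic function $\phi$ on the positive definite $r\times r$ matrices that is invariant under orthogonal conjugation and satisfies $\nabla\phi\succ0$. It is **benign** in dimension $p>r$ if, for all positive definite $p\times p$ matrices $A,B$, the criterion*

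$$J_{A,B}(E)=\phi(W^TBW)-\phi(W^TAW)\tag{3}$$

*has no spurious local maximizer on $\mathrm{Gr}(r,p)$.*

Ratios are included by taking logarithms. We also regard $\phi$ as a symmetric function of the eigenvalues $x=(x_1,\dots,x_r)$, with partial derivatives $\phi_i>0$. By invariance, $\nabla\phi(\operatorname{diag}x)=\operatorname{diag}(\phi_i(x))$, and $\nabla\phi(I)=\omega I$ for some $\omega>0$. Let $\sigma_k$ be the $k$-th elementary symmetric polynomial of the eigenvalues, with $\sigma_0=1$.

### 3.2 Linearization

For symmetric $H$, put

$$\Gamma_A(E)=W\,\nabla\phi(W^TAW)\,W^T,\qquad f_{A,H}(E)=\operatorname{tr}(H\,\Gamma_A(E)).$$

The range of $\Gamma_A(E)$ is $E$, so $\Gamma_A$ is injective.

**Lemma 3.2.** *If $\phi$ is benign, the set $\mathcal T$ of global maximizers of $f=f_{A,H}$ is connected, and $f$ has at most one strict local maximizer.*

*Proof.* As $\delta\downarrow0$, $J_{A,A+\delta H}/\delta\to f_{A,H}$ uniformly. Hence no $f_{A,H}$ has a trap.

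Suppose $\mathcal T$ is the disjoint union of nonempty compact sets $\mathcal T_1,\mathcal T_2$. Let $E_1$ maximize $\|\Gamma_A\|_F$ on $\mathcal T$, say $E_1\in\mathcal T_1$. Put $\tilde H=\Gamma_A(E_1)$ and $\tilde f=f_{A,\tilde H}$. Cauchy–Schwarz and injectivity give $\tilde f<\tilde f(E_1)$ on $\mathcal T_2$. Choose an open $U\supset\mathcal T_2$ such that $\overline U$ misses $\mathcal T_1$ and this inequality holds on $\overline U$. For small $\epsilon>0$, $U$ is a trap of $f+\epsilon\tilde f=f_{A,H+\epsilon\tilde H}$, a contradiction.

A strict local maximizer must be global, since otherwise a small ball around it is a trap. It is then isolated in $\mathcal T$, so it is the only point of $\mathcal T$. □

For a set $Z$ of $r-1$ indices and two further indices $i,j$, the *coordinate circle* consists of the subspaces

$$\operatorname{span}(\cos\theta\,e_i+\sin\theta\,e_j)\oplus\mathbb R^Z,\qquad\theta\in\mathbb R/\pi\mathbb Z.$$

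Let $A=\operatorname{diag}(a)$, $H=\operatorname{diag}(h)$, $s=\sin^2\theta$ and $x(s)=(1-s)a_i+sa_j$. On this circle $f_{A,H}$ equals

$$g(s)=\big((1-s)h_i+sh_j\big)\,\phi_1(x(s),a_Z)+\sum_{k\in Z}h_k\,\phi_k(x(s),a_Z),\tag{4}$$

where, in the sum, $\phi_k$ is the derivative in the slot occupied by $a_k$.

**Lemma 3.3.** *Up to a positive factor and an additive constant, a benign $\phi$ equals $Q$ or $\log Q$, where $Q=\sum_{k=0}^rc_k\sigma_k$ is nonconstant and all $c_k\ge0$.*

*Proof.* Let $C$ be the coordinate circle with $i=0$, $j=1$ and $Z=\{2,\dots,r\}$. Let $h^0$ equal $0$ on $\{0,1\}$, $1$ on $Z$, and $-1$ elsewhere.

*Step 1: for $(a,h)$ near $(\mathbf 1,h^0)$, we have $\mathcal T\subset C$.* At $(\mathbf 1,h^0)$ the function is $\omega\operatorname{tr}(\operatorname{diag}(h^0)P_E)$. It is maximal exactly on $C$, and its Hessian is negative definite in the directions normal to $C$. For nearby $(a,h)$, the maximizers therefore lie in a fixed thin tube around $C$, in which $f$ is strictly concave along normal geodesics.

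The group of sign changes of the coordinates $2,\dots,p-1$ preserves $f$, fixes $C$ pointwise, and fixes no nonzero normal vector. So the normal derivatives of $f$ vanish on $C$, which proves the claim.

*Step 2: if also $g(0)=g(1)$, then $g$ is constant.* The set $\mathcal T$ is invariant under $\theta\mapsto-\theta$. If $\max g>g(0)$, the points $\theta=0,\pi/2$ lie outside $\mathcal T$ and separate it. If $\max g=g(0)$ and $g$ is nonconstant, these two points lie in $\mathcal T$ and are separated by a pair $\pm\theta$ outside it. Both cases contradict Lemma 3.2.

*Step 3: a differential equation.* Write $g(s)=h\cdot\mu(s)$ and $v=\mu(1)-\mu(0)$. As $a\to\mathbf 1$, $v\to\omega(e_1-e_0)$, which is nonzero and orthogonal to $h^0$. Thus, for $a$ near $\mathbf 1$, Step 2 applies to a nonempty relatively open set of $h\in v^\perp$. It follows that

$$\mu(s)=(1-\lambda)\mu(0)+\lambda\mu(1)\quad\text{for some }\lambda=\lambda(s).$$

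Suppressing the argument $a_Z$, coordinates $0$ and $1$ give

$$1-\lambda=(1-s)\frac{\phi_1(x(s))}{\phi_1(a_0)},\qquad\lambda=s\,\frac{\phi_1(x(s))}{\phi_1(a_1)}.$$

Adding these shows that $1/\phi_1$ is affine in $x_1$. Coordinate $k\in Z$ then shows that $\phi_k/\phi_1$ is affine in $x_1$. This holds near $\mathbf 1$, and hence everywhere by analyticity.

*Step 4: integration.* Write $1/\phi_1=\kappa x_1+c$, where $\kappa,c$ are functions of $x_2,\dots,x_r$. For $k\geq2$, $\phi_k$ is an affine function of $x_1$ divided by $\kappa x_1+c$, so $\phi_{1k}/\phi_1^2$ is independent of $x_1$. It also equals $-\partial_k(\kappa x_1+c)$. Hence $\kappa$ is constant. Positivity gives $\kappa\ge0$, and after rescaling $\phi$ we have $\kappa\in\{0,1\}$.

Set $Q=\phi$ if $\kappa=0$ and $Q=e^\phi$ if $\kappa=1$. Then $Q_{11}=0$, so $Q$ is symmetric and multi-affine. A multi-affine polynomial that is positive on the positive orthant has nonnegative coefficients: send the variables outside a given monomial to zero and the rest to infinity. Apply this to $Q$ if $\kappa=1$, and to $Q_1$ if $\kappa=0$. In the latter case $c_0$ is absorbed in the additive constant. □

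### 3.3 Classification

**Lemma 3.4.** *Let $2\le r\le p-2$, and let $\phi$ be benign and normalized as in Lemma 3.3. Then either $Q_{12}\equiv0$, or $\phi=\log Q$ and $\phi_{12}\equiv0$.*

*Proof.* We have $\phi_i=Q_i/Q^\kappa$. So (4) is an affine function divided by a positive affine function, and $g'(0)$ has the sign of $g(1)-g(0)$.

At a coordinate subspace, the directions of the coordinate circles form a basis of the tangent space. The group of all sign changes acts on them by distinct nontrivial characters. For diagonal $A,H$, the gradient of $f=f_{A,H}$ therefore vanishes there, and the Hessian is diagonal with entries $2g'(0)$. Consequently, *a coordinate subspace is a strict local maximizer if every exchange of one coordinate strictly lowers $f$.*

Write

$$Q(x_1,x_2,z)=\alpha(z)+\beta(z)(x_1+x_2)+\gamma(z)x_1x_2,\tag{5}$$

so that $Q_{12}=\gamma$ and $QQ_{12}-Q_1Q_2=\alpha\gamma-\beta^2$. Suppose the conclusion fails. Then $\gamma>0$ on the orthant, and $\alpha\gamma-\beta^2\not\equiv0$ if $\kappa=1$. We construct two strict local maximizers.

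Fix a set $Z$ of $r-2$ indices outside $V=\{0,1,2,3\}$. For distinct $i,j\in V$, let $E_{ij}=\operatorname{span}(e_i,e_j)\oplus\mathbb R^Z$. Choose $a$ arbitrarily near $\mathbf 1$ with $a_0,\dots,a_3$ distinct and, if $\kappa=1$, with $\alpha\gamma\ne\beta^2$ at $z=a_Z$. Set $h=1$ on $Z$ and $h=-1$ outside $Z\cup V$. Let $f^0$ be the function obtained with $h_V=0$. Put

$$w_i=\frac1{\gamma a_i+\beta},\qquad u_{ij}=w_iw_j\,Q(a_i,a_j,a_Z)^\kappa>0.$$

For any $h_V$ and any real $\lambda$,

$$u_{ij}\big(f(E_{ij})-\lambda\big)=w_ih_i+w_jh_j+m_{ij},\qquad m_{ij}:=u_{ij}\big(f^0(E_{ij})-\lambda\big).\tag{6}$$

Here $u_{ij}=w_iw_j$ if $\kappa=0$, and $u_{ij}=\big(1+(\alpha\gamma-\beta^2)w_iw_j\big)/\gamma$ if $\kappa=1$.

Let $\{k,l\}$ denote the complement of $\{i,j\}$ in $V$. The three sums $u_{ij}+u_{kl}$ are distinct, because

$$w_0w_1+w_2w_3-w_0w_2-w_1w_3=(w_0-w_3)(w_1-w_2)\ne0,$$

and likewise for the other pairs. So we can choose $\lambda$ arbitrarily near $\omega(r-2)$ with the three sums $m_{ij}+m_{kl}$ distinct. Relabel so that the largest is $M=m_{01}+m_{23}$.

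By a dimension count, the vectors $(y_i+y_j)_{i<j}\in\mathbb R^6$ are exactly those whose three complementary sums agree. Hence there is a unique $h_V$ for which the right side of (6) equals $(m_{ij}+m_{kl}-M)/2$ for all pairs. Then $f(E_{01})=f(E_{23})=\lambda$, and the other four values $f(E_{ij})$ are smaller.

As $a\to\mathbf 1$ and $\lambda\to\omega(r-2)$, all $m_{ij}\to0$, so $h_V\to0$. In this limit, every exchange involving an index outside $V$ lowers $f$ by at least $\omega$. Thus $E_{01}$ and $E_{23}$ are both strict local maximizers, contradicting Lemma 3.2. □

**Theorem 3.5.** *Up to a positive factor and an additive constant, the benign scatter measures are exactly the following.*

*(a) For $2\le r\le p-2$:*

$$\operatorname{tr}S,\qquad\log(c+\operatorname{tr}S),\qquad\log\det(S+cI),\qquad c\ge0.$$

*(b) For $r\in\{1,p-1\}$: $Q$ and $\log Q$, where $Q=\sum_kc_k\sigma_k$ is nonconstant and all $c_k\ge0$.*

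*Proof.* Necessity in (b) is Lemma 3.3. For (a), apply Lemma 3.4. If $Q_{12}\equiv0$, then $Q=c_0+c_1\sigma_1$. Otherwise all mixed derivatives of $\phi$ vanish, and $\phi_1=1/(x_1+c)$ with a constant $c\ge0$.

For sufficiency, first consider a linear function $\operatorname{tr}(HP_E)$. Its critical points are the $H$-invariant subspaces. If such a subspace is not optimal, rotating one of its eigenvectors toward an outside eigenvector of larger eigenvalue increases the value. So linear functions have no spurious maxima.

The same holds for a ratio $\ell_1/\ell_2$ of linear functions with $\ell_2>0$. Indeed, a local maximizer of value $\lambda$ is a local maximizer of $\ell_1-\lambda\ell_2$ of value zero, so $\ell_1\le\lambda\ell_2$ everywhere. Constants are linear because $\operatorname{tr}P_E=r$. This covers both trace criteria and the case $r=1$.

If $r=p-1$ and $u$ is a unit normal to $E$, then $\det(yI+W^TAW)=u^T\operatorname{adj}(yI+A)u$ and $uu^T=I-P_E$. So every $\sigma_k(W^TAW)$ is linear in $P_E$, which proves (b).

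Finally, the map $E\mapsto(A+cI)^{1/2}E$ turns the determinant ratio into $\det(X^TCX)/\det(X^TX)$ with $C\succ0$. Every local maximizer of this function over full-rank $X$ is global (Eftekhari & Hauser, 2019, Theorem 1). □

## 4 Robust and 2D Metric Learning

### 4.1 Problem Formulation

Let the differences now be $p\times n$ matrices $X_A,X_B$ with independent $N(0,A)$ and $N(0,B)$ columns. The case $n=1$ is the vector model, and $n>1$ is a model for 2D data.

A *loss* is a continuous, nondecreasing, nonconstant function $\rho$ on $[0,\infty)$ of at most polynomial growth. We apply it to squared distances. This covers the $\ell_{2,q}$, Huber, Tukey, Cauchy and capped losses. Define

$$R(S)=\mathbb E\,\rho(\|Y\|_F^2),$$

where $Y$ has $n$ independent $N(0,S)$ columns. The *plain ratio* is $R(W^TBW)/R(W^TAW)$. To allow other comparisons of the two averages, we consider $\phi=G\circ R$ for any *transform* $G$, meaning an analytic function with $G'>0$ on the range of $R$. The plain ratio corresponds to $G=\log$.

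**Lemma 4.1.** *$R$ is a scatter measure, and for $r\geq2$,*

$$2(x_1-x_2)R_{12}=n(R_1-R_2).\tag{7}$$

Equation (7) is a classical Euler–Poisson equation (Carlson, 1977).

*Proof.* Invariance and analyticity follow from the formula for the Gaussian density. For $S=\operatorname{diag}x$, write $\|Y\|_F^2=\sum_ix_i\xi_i$ with independent $\xi_i\sim\chi^2_n$. Differentiating the density gives

$$2x_1R_1=\operatorname{Cov}\Big(\rho\big(\textstyle\sum_ix_i\xi_i\big),\xi_1\Big).$$

Conditionally on $\xi_2,\dots,\xi_r$, the covariance is nonnegative, and it is positive when these variables are small. So $R_1>0$.

The operator $\mathcal L=2(x_1-x_2)\partial_1\partial_2-n(\partial_1-\partial_2)$ annihilates $\mathbb Ee^{-s\|Y\|_F^2}=\prod_i(1+2sx_i)^{-n/2}$ for every $s\ge0$. Apply $\mathcal L$ to the density of $Y$ and push the result forward under $Y\mapsto\|Y\|_F^2$. This gives a finite signed measure with zero Laplace transform, hence the zero measure. Integrating $\rho$ against it gives (7). □

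### 4.2 Uniqueness of the Gaussian Kernel

**Theorem 4.2.** *Let $2\le r<p$ and $n\ge1$.*

*(a) Some transform makes $G\circ R$ benign if and only if, up to a positive factor and an additive constant, $\rho(y)=y$ or $\rho(y)=-e^{-y/(2c)}$ with $c>0$.*

*(b) For $\rho\ge0$, the plain ratio is benign if and only if $\rho$ is affine. In particular, for every $q>0$ with $q\ne2$, the vector and 2D $\ell_{2,q}$ ratios have spurious maxima for some $A,B\succ0$.*

*Proof.* If $G\circ R$ is benign, Lemma 3.3 gives $R=\Psi(Q)$ with $\Psi$ analytic and $\Psi'>0$. By (5), $Q_1-Q_2=-(x_1-x_2)Q_{12}$. So (7) becomes

$$2\Psi''(Q)\,Q_1Q_2+(n+2)\Psi'(Q)\,Q_{12}=0.\tag{8}$$

If $Q_{12}\equiv0$, then $\Psi''=0$ and $R$ is affine in the trace.

Otherwise $Q_{12}>0$, and $Q_1Q_2/Q_{12}=Q-d(z)$ with $d=\alpha-\beta^2/\gamma$. By (8), $\Psi''<0$ and

$$d(z)=Q+\frac{(n+2)\Psi'(Q)}{2\Psi''(Q)}.$$

For each fixed $z$, $Q$ takes all sufficiently large values, so $d$ is constant. Now $Q-d>0$, and $\log(Q-d)$ has vanishing mixed derivatives. Thus $Q-d$ is a positive multiple of $\prod_i(x_i+c)$ for some $c\ge0$. Solving (8) gives

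$$R(S)=C_0-C_1\det(S+cI)^{-n/2},\qquad C_1>0.$$

Since $R\ge\rho(0)$, we must have $c>0$.

The two stated losses produce these two forms of $R$. Moreover, $R$ determines $\rho$: up to an explicit factor, $R(xI)$ is the Laplace transform of $\rho(y)y^{nr/2-1}$ at $1/(2x)$. This proves necessity in (a). Sufficiency follows from Theorem 3.5, with $G(y)=\log y$ and $G(y)=-\log(-y)$ respectively.

For (b), a nonnegative affine loss gives $\log(c+\operatorname{tr}S)$ up to a constant. The exponential loss makes $\log R$ bounded above, whereas every measure in Theorem 3.5 is unbounded above. □

The Gaussian kernel therefore yields a benign criterion when one takes the ratio of *similarities*, with must-links in the numerator:

$$\frac{\mathbb E\exp(-\|W^TX_A\|_F^2/2c)}{\mathbb E\exp(-\|W^TX_B\|_F^2/2c)}=\left(\frac{\det(W^TBW+cI)}{\det(W^TAW+cI)}\right)^{n/2}.\tag{9}$$

Gaussian kernel averages are known as correntropy (Liu et al., 2007), and have been used for robust feature extraction and discriminant analysis (Yuan & Hu, 2009; Zhou & Kamata, 2013). What Theorem 4.2 adds is that no other nonquadratic loss can give a benign criterion.

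Criterion (9) is also stable under contamination. Suppose $A,B\preceq\Lambda I$ and $c\ge nr\Lambda$, so that both expectations are at least $e^{-1/2}$. Replacing a fraction $\varepsilon\le1/10$ of each distribution by arbitrary outliers changes each expectation by at most $\varepsilon$, and the logarithm of the ratio by at most $4\varepsilon$. So in any trap of the contaminated log-ratio, one of the two gaps in (2) is at most $8\varepsilon$.

## 5 Complexity Analysis

We return to the vector objective $F$. For a simple graph on $m\ge2$ vertices, let $p=2m+1$ and $r=m+1$. For $s\in\{\pm1\}^m$, let $\operatorname{cut}(s)$ count the edges whose ends have opposite signs, and put

$$E_s=\operatorname{span}(e_0,\ e_1+s_1e_{m+1},\ \dots,\ e_m+s_me_{2m}).$$

These subspaces are at mutual distance at least $\sqrt2$.

**Theorem 5.1.** *Fix a rational $q\in(0,2)$. From the graph one can compute, in polynomial time, rational $A,B$ with $\|A-I\|_2,\|B-I\|_2\le1/p$, and rational numbers $F_0$ and $\nu\ge c_qp^{-96}$, where $c_q>0$, such that:*

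*(i) for each $s$, some $E$ within distance $1/4$ of $E_s$ has $F(E)\ge F_0+\nu(\operatorname{cut}(s)-1/8)$;*

*(ii) if $F(E)\ge F_0-\nu/2$, then $E$ is within distance $1/4$ of some $E_s$, and $F(E)\le F_0+\nu(\operatorname{cut}(s)+1/8)$.*

*Consequently, $F$ can have $2^m-2$ disjoint traps, and approximating $\max F$ within $\nu/4$ is NP-hard.*

We prove this through two lemmas. Constants in $O(\cdot)$ depend only on $q$. Put $t=q/2$. By polar coordinates,

$$F(E)=\frac{\mathbb E(u^TBu)^t}{\mathbb E(u^TAu)^t},\qquad u\text{ uniform on the unit sphere of }E.$$

Let $K,L$ be symmetric with $Ke_0=Le_0=0$, $\|K\|_2\le1$ and $\|L\|_2\le3$. Define

$$\eta=\frac{(2-q)(q+r)}{r^2(r+2)^2(r+4)},\qquad H=e_0e_0^T-\frac Ir+\epsilon\frac{q-2}{r(r+2)}K+\epsilon^2r\eta L,$$

$$A=I+\epsilon K,\qquad B=A+\epsilon^3H,\qquad\Phi=\frac{F-1}{t\epsilon^3}.$$

Every subspace can be written as $E(\theta)$, obtained from some $E(0)\ni e_0$ by rotating $e_0$ through an angle $\theta\in[0,\pi/2]$ toward a unit vector orthogonal to $E(0)$.

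**Lemma 5.2.** *There is a constant $c>0$ such that, for $0<\epsilon\le c/r$ and $P=P_{E(0)}$,*

$$\Phi(E(\theta))\le\Phi(E(0))-\frac{\theta^2}{4r},\qquad\Phi(E(0))=\eta\epsilon^2\,\mathcal G(P)+O(\epsilon^3),$$

*where $\mathcal G(P)=\operatorname{tr}(PL)-2\operatorname{tr}(PKPK)-(\operatorname{tr}PK)^2$.*

*Proof.* Write $k=u^TKu$ and $h=u^THu$. Then

$$\Phi=\frac{\mathbb E\big[h\int_0^1(1+\epsilon k+y\epsilon^3h)^{t-1}\,dy\big]}{\mathbb E(1+\epsilon k)^t}.\tag{10}$$

Transport $u$ by the rotation. Then $k$, $h$ and their first two $\theta$-derivatives are bounded by constants. Hence $\Phi(E(\theta))=-r^{-1}\sin^2\theta+\psi(\theta)$ with $\psi''=O(\epsilon)$. Reflection of $e_0$ preserves $A$ and $B$, so $\psi$ is even. Since $\sin^2\theta\ge4\theta^2/\pi^2$, the first claim follows.

At $\theta=0$, the polynomial $k^j$ is homogeneous of degree $2j$ and does not involve $u_0$. Comparison with a standard Gaussian vector in $E(0)$ gives

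$$\mathbb E\big[(u_0^2-\tfrac1r)k^j\big]=\Big(\frac1{r+2j}-\frac1r\Big)\mathbb Ek^j,\qquad\mathbb Ek^2=\frac{2\operatorname{tr}(PKPK)+(\operatorname{tr}PK)^2}{r(r+2)}.$$

Expand the numerator of (10) in $\epsilon$. The terms of order $0$ and $1$ vanish. The coefficient of $\epsilon^2$ is

$$\Big[-\frac{2(t-1)(t-2)}{r(r+4)}+\frac{2(t-1)^2}{r(r+2)}\Big]\mathbb Ek^2+\eta\operatorname{tr}(PL)=\eta\,\mathcal G(P).$$

This coefficient is $O(1)$, the remainder is $O(\epsilon^3)$, and the denominator is $1+O(\epsilon)$. □

The two zeros of $\eta$ agree with Theorem 3.5. The value $q=2$ gives the trace. The value $q=-r$ corresponds to Fisher's criterion, since the spherical average of $(u^TSu)^{-r/2}$ is $(\det S)^{-1/2}$.

Now let $d_i=i/m$ and $D=\operatorname{diag}(d_i)$. Let $N_{ij}=d_i+d_j$ on edges and $N_{ij}=0$ elsewhere. Take

$$K=0\oplus D\oplus(-D),\qquad L=2K^2+\tau(0\oplus N\oplus N),\qquad\tau=c_1m^{-6},$$

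with a small rational constant $c_1>0$. Put $\mathcal G_0=(\mathcal G-\operatorname{tr}K^2)/\tau^2$.

**Lemma 5.3.** *For each $s$, some $E\ni e_0$ within distance $1/8$ of $E_s$ has $\mathcal G_0\ge\operatorname{cut}(s)-1/16$. Every $E\ni e_0$ with $\mathcal G_0\ge-1$ is within distance $1/8$ of some $E_s$ and has $\mathcal G_0\le\operatorname{cut}(s)+1/16$.*

*Proof.* Restricting $2P_E-I$ to $e_0^\perp$ identifies these subspaces with the traceless symmetric involutions

$$T=\begin{pmatrix}X&Y\\Y^T&Z\end{pmatrix}.$$

The subspace $E_s$ corresponds to $X=Z=0$ and $Y=\Sigma:=\operatorname{diag}(s)$. We have

$$2\operatorname{tr}(PK^2)-2\operatorname{tr}(PKPK)=\operatorname{tr}K^2-\tfrac14\|TK+KT\|_F^2.$$

(Ayral et al. (2026) use a similar commutator identity for the quadratic problem of opposite sign.) With $\xi_{ij}=(d_i+d_j)X_{ij}$, $\zeta_{ij}=(d_i+d_j)Z_{ij}$, and sums over ordered pairs,

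$$\tau^2\mathcal G_0=\frac\tau2\sum_{i\sim j}(\xi_{ij}+\zeta_{ij})-\frac14\sum_{i,j}(\xi_{ij}^2+\zeta_{ij}^2)-\frac12\sum_{i,j}(d_i-d_j)^2Y_{ij}^2-\frac14(\operatorname{tr}TK)^2.\tag{11}$$

Given $s$, set $X_{ij}=\tau/(d_i+d_j)$ on cut edges and $X_{ij}=0$ elsewhere. Then $X\Sigma=-\Sigma X$ and $\|X\|_F=O(m^2\tau)$. The choices $Z=X$ and $Y=\Sigma(I-X^2)^{1/2}$ give a traceless symmetric involution with $\operatorname{tr}TK=0$. By (11), $\mathcal G_0=\operatorname{cut}(s)-O(m^8\tau^2)$.

Conversely, suppose $\mathcal G_0\ge-1$. Using $\tau\xi/2\le\xi^2/8+\tau^2/2$ in (11), we get

$$\|X\|_F^2+\|Z\|_F^2+\sum_{i\ne j}Y_{ij}^2\le2m^4\tau^2.$$

The rows of $T$ are unit vectors, so $\|Y-\Sigma\|_F=O(m^2\tau)$ for $s_i=\operatorname{sign}Y_{ii}$. From $T^2=I$ we have $XY+YZ=0$, and hence $\|X\Sigma+\Sigma Z\|_F=O(m^4\tau^2)$. Thus $\xi_{ij}+\zeta_{ij}=O(m^4\tau^2)$ whenever $s_i=s_j$.

The uncut edges therefore contribute at most $O(m^6\tau^3)$ to (11). Each ordered cut edge contributes at most $\tau^2/2$, by completing the square. So $\mathcal G_0\le\operatorname{cut}(s)+O(m^6\tau)$. A sufficiently small $c_1$ gives all the stated bounds. □

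*Proof of Theorem 5.1.* Take $\epsilon=c_2\eta\tau^2$ with a small rational constant $c_2>0$, and put

$$\nu=t\eta\epsilon^5\tau^2,\qquad F_0=1+t\eta\epsilon^5\operatorname{tr}K^2.$$

Since $\eta\tau^2$ is of order $m^{-16}$, the bounds on $A$, $B$ and $\nu$ hold. For subspaces containing $e_0$, Lemma 5.2 gives $|(F-F_0)/\nu-\mathcal G_0|\le1/16$. With Lemma 5.3, this proves (i).

If $F(E(\theta))\ge F_0-\nu/2$, then the same holds for $E(0)$, so $\mathcal G_0\ge-1$ there. Lemma 5.3 supplies $s$ and the upper bound in (ii). Lemma 5.2 also gives $\theta^2\le4r\eta\epsilon^2\tau^2m^2$, so $E(\theta)$ is within distance $1/8$ of $E(0)$. This proves (ii).

By (i) and (ii), the open ball of radius $1/2$ about $E_s$ is a trap whenever $s$ is not a maximum cut. For a path, this covers all but two choices of $s$. Also, $(\max F-F_0)/\nu$ is within $1/8$ of the maximum cut, which is NP-hard to compute (Garey et al., 1976). □

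**Corollary 5.4.** *For these instances, with polynomially many independent Gaussian links of each type, the empirical objective (1) has the same traps with probability at least $1-e^{-p}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm maximizes it within $\nu/4$ with probability at least $2/3$ on every such instance.*

*Proof.* We have $|(x^TPx)^t-(x^TP'x)^t|\le\|P-P'\|_F^t\|x\|^q$. The Grassmannian has a $\delta$-net of size $(O(p)/\delta)^{p^2}$. Both $(x^TPx)^t$ and $\|x\|^q$ are at most $1+\|x\|^2$, so they have subexponential norm $O(p)$. The population denominator is bounded below by a positive constant.

Bernstein's inequality and a union bound therefore give $\sup|\hat F-F|\le\nu/16$ with the stated probability, for a polynomial sample size. Rounding the samples to polynomially many bits can be absorbed in this error. The traps survive, since their gaps are at least $3\nu/8$. By (i) and (ii), a subspace within $\nu/4$ of the empirical optimum in value is within distance $1/4$ of some $E_s$ with $s$ a maximum cut. The signs of the entries $(i,m+i)$ of its projector reveal $s$. □

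The gaps here are only inverse-polynomial, and we have not optimized the exponent. They cannot be amplified to arbitrarily large factors. For $y\sim N(0,S)$ and $g\sim N(0,1)$, concavity gives

$$\mathbb E|g|^q\,(\operatorname{tr}S)^t\le\mathbb E\|y\|^q\le(\operatorname{tr}S)^t.$$

So the trace ratio maximizer achieves at least $(\mathbb E|g|^q)^2\max F$. For $q=1$ this factor is $2/\pi$.

## 6 Toy Example

Take $q=1$, $p=3$, $r=2$, and

$$A=\begin{pmatrix}0&0&0\\0&41&4\\0&4&150\end{pmatrix},\qquad B=\operatorname{diag}(1,0,2).$$

Let $M(x,y)$ be the average of $(xu_1^2+yu_2^2)^{1/2}$ over the unit circle. Put $w_\theta=\cos\theta\,e_1+\sin\theta\,e_2$. On the planes $\operatorname{span}(e_0,w_\theta)$,

$$\frac4{\pi^2}F^2=\frac{M(1,2\sin^2\theta)^2}{w_\theta^TAw_\theta}.$$

Using $M(1,0)=2/\pi$, $M(1,1)=1$ and $M(1,2)^2\le3/2$, we obtain:

| $\theta$ | $0$ | $\pi/4$ | $\pi/2$ |
|---|---|---|---|
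| $4F^2/\pi^2$ | $4/(41\pi^2)<1/100$ | $1/99.5$ | $\le1/100$ |

So the maximum over $[0,\pi/2]$ is attained at an interior point $\theta^*$. The mirror image $-\theta^*$ has the same numerator and a strictly smaller denominator.

It remains to check the transverse direction. Tilt $e_0$ by a small angle $\delta$ toward $w_{\theta+\pi/2}$. For $\theta$ away from $0$, the numerator is smooth and even in $\delta$, so it changes by $O(\delta^2)$. The larger eigenvalue of $W^TAW$ does not decrease, and the smaller grows from zero to order $\delta^2$. Since $(M(x,y)-M(x,0))/y\to\infty$ as $y\downarrow0$, the tilt strictly lowers $F$, locally uniformly in $\theta$.

Thus $\theta^*$ gives a spurious maximizer that lies in a trap. The trap persists when a small multiple of $I$ is added to $A$ and $B$.

## 7 Conclusion

For subspaces of dimension and codimension at least two, the trace difference and the regularized trace and determinant ratios are the only criteria of the form (3) that never have spurious maxima. Among robust losses, this leaves only the Gaussian kernel, used as in (9). The $\ell_{2,q}$ ratio is NP-hard to maximize even on clean Gaussian data.

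These results concern the worst case over covariances, and do not say how often local methods fail in practice. The classification assumes an analytic scatter measure and uses the same measure for both kinds of link. We leave open the case of two different measures, and whether Theorem 5.1 holds with a constant gap.

## References

Anonymous. Robust semi-supervised metric learning meets with high dimensionality. Manuscript under double-blind review, n.d.

T. Ayral, E. Cancès, F. M. Faulstich, L. Lin, and A. Negre. A quadratic Grassmann manifold optimization problem arising from quantum embedding methods. arXiv:2603.17080, 2026.

T. F. Banchoff. The two-piece property and tight $n$-manifolds-with-boundary in $E^n$. *Transactions of the AMS*, 161, 1971.

B. C. Carlson. *Special Functions of Applied Mathematics*. Academic Press, 1977.

K. L. Clarkson and D. P. Woodruff. Input sparsity and hardness for robust subspace approximation. In *FOCS*, 2015.

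A. Eftekhari and R. A. Hauser. PCA by optimisation of symmetric functions has no spurious local optima. arXiv:1805.07459, 2019 version.

M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

M. Koestinger, M. Hirzer, P. Wohlhart, P. M. Roth, and H. Bischof. Large scale metric learning from equivalence constraints. In *CVPR*, 2012.

N. H. Kuiper. Minimal total absolute curvature for immersions. *Inventiones Mathematicae*, 10, 1970.

Z. Lai, L.-H. Lim, and K. Ye. Grassmannian optimization is NP-hard. arXiv:2406.19377, 2024.

H. Li, T. Jiang, and K. Zhang. Efficient and robust feature extraction by maximum margin criterion. *IEEE Transactions on Neural Networks*, 17, 2006.

J. A. Little and W. F. Pohl. On tight immersions of maximal codimension. *Inventiones Mathematicae*, 13, 1971.

K. Liu, L. Brand, H. Wang, and F. Nie. Learning robust distance metric with side information via ratio minimization of orthogonally constrained $\ell_{2,1}$-norm distances. In *IJCAI*, 2019.

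W. Liu, P. P. Pokharel, and J. C. Príncipe. Correntropy: properties and applications in non-Gaussian signal processing. *IEEE Transactions on Signal Processing*, 55, 2007.

M. McCoy and J. A. Tropp. Two proposals for robust PCA using semidefinite programming. *Electronic Journal of Statistics*, 5, 2011.

F. Nie, H. Wang, Z. Wang, and H. Huang. Robust linear discriminant analysis using ratio minimization of $\ell_{1,2}$-norms. arXiv:1907.00211, 2019.

H. Shen, K. Diepold, and K. Hüper. A geometric revisit to the trace quotient problem. In *MTNS*, 2010.

S. Xiang, F. Nie, and C. Zhang. Learning a Mahalanobis distance metric for data clustering and classification. *Pattern Recognition*, 41, 2008.

X.-T. Yuan and B.-G. Hu. Robust feature extraction via information theoretic learning. In *ICML*, 2009.

L.-H. Zhang, W. H. Yang, and L.-Z. Liao. A note on the trace quotient problem. *Optimization Letters*, 8, 2014.

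W. Zhou and S. Kamata. Linear discriminant analysis with maximum correntropy criterion. In *Computer Vision – ACCV 2012*. Springer, 2013.
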